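# Time complexity of in-memory solution of linear systems with an unknown minimal eigenvalue

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crosspoint array in a feedback loop solves a nonnegative positive-definite linear system with time constant $1/\lambda$, where $\lambda$ is the minimal eigenvalue of the row-normalized matrix. The circuit does not have to know $\lambda$. A circuit tuned to $\lambda$ reaches $\lambda^{-1/2}$. We determine how much of this gain remains when only the range $1/\kappa\le\lambda\le1$ is known. We allow a fixed number $m$ of ideal arrays storing the matrix, connected by any lumped linear time-invariant network of bounded bandwidth that does not depend on the matrix. We require exponential convergence to the exact solution. For $1/2\le a<1$, the smallest prefactor $\rho$ for which the time constant $\rho\lambda^{-a}$ is attainable over the whole range is $\kappa^{\theta+o(1)}$, with an explicit exponent $\theta(a,m)$. For $a=1/2$ the exponent is $1/(8m)$. These results follow from a criterion that decides, up to a factor $\kappa^{o(1)}$, which time constants are attainable within a general class of monotone functions of $\lambda$.

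## I. INTRODUCTION

Linear systems can be solved inside a resistive memory by closing a feedback loop around the array that stores the coefficients [1]. Sun *et al.* [2] showed that, for a positive-definite (PD) matrix, this circuit reaches precision $\epsilon$ in time $O(\lambda^{-1}\log(1/\epsilon))$, where $\lambda$ is the minimal eigenvalue of the row-normalized matrix. Later studies analyzed and optimized the poles of related circuits [3]-[5]. Second-order dynamics reduce $\lambda^{-1}$ to $\lambda^{-1/2}$, both in iterative algorithms [6] and in physical solvers [7], but their damping must be matched to $\lambda$. This value is rarely known in advance, and it changes whenever the array is reprogrammed. The circuit of [2] needs no such information. The question is therefore how far its time complexity can be improved by a circuit that is built once, for all matrices with $\lambda\ge1/\kappa$.

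Here we answer this question, up to a factor $\kappa^{o(1)}$, for lumped linear time-invariant circuits of bounded bandwidth with a fixed number $m$ of ideal arrays. We construct a circuit with time complexity

$$O\!\left(\kappa^{1/(8m)}\,\lambda^{-1/2}\log\frac1\epsilon\right),$$

and we prove that no circuit of this class has a smaller exponent than $1/(8m)$, however many amplifiers and filters it contains. In this form, the circuit of [2] has exponent $1/2$. We also find the optimal exponent for every power $\lambda^{-a}$ with $1/2<a<1$, and for circuits that must never be more than a constant factor slower than that of [2].

## II. CROSSPOINT CIRCUITS WITH MULTIPLE ARRAYS

Let $A$ be a symmetric PD $N\times N$ matrix with nonnegative entries, $N\ge2$, and let $x^*=A^{-1}b$. As in [2], put

$$U=\operatorname{diag}\Big(\frac1{1+\sum_jA_{ij}}\Big),\qquad M=UA.$$

The matrix $M$ is self-adjoint for the norm $\|x\|_A=\sqrt{x^TAx}$. Its eigenvalues lie in $(0,1)$, and the smallest is denoted by $\lambda_{M,min}$.

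An *$m$-array circuit* contains $m$ arrays, each storing $A$. With column voltages $v_k$ and input voltages $u_k$, the row voltages of array $k$ are

$$r_k=U(Av_k+u_k),\qquad k=1,\dots,m. \tag{1}$$

The rest of the circuit is the *periphery*. It reads $r=(r_1,\dots,r_m)$ and $b$, and it drives all $v_k$, all $u_k$ and the output $x$. It may be any linear time-invariant system of finite order that does not depend on $A$, and it may couple different rows. Let $L(s)$ be its transfer matrix from $r$ to $(v,u)$. The bandwidth limit is

$$\|L(s)\|_2\le1\qquad\text{for }\operatorname{Re}s\ge\omega. \tag{2}$$

We measure time in units of $1/\omega$, so $\omega=1$. The circuit starts at rest, and $b$ is applied at $t=0$. The circuit of [2] has $m=1$, $u_1=-b$ and $x=v_1=-r_1/s$, with $\omega$ the gain-bandwidth product of its amplifiers.

Fix $\kappa>2$. A *profile* is a function $\tau$ on $[1/\kappa,1]$ such that

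$$\tau(\lambda)\text{ is nonincreasing},\qquad \lambda\tau(\lambda)\text{ is nondecreasing},\qquad \tau(\lambda)\ge\lambda^{-1/2}. \tag{3}$$

Thus a profile grows no faster than $1/\lambda$, and it is no smaller than the classical time constant of a tuned solver [6], [8]. We write $\gamma=1/\tau$ for the decay rate.

A circuit *attains* $\tau$ if, for every $b$ and every $A$ as above with $\lambda_{M,min}\ge1/\kappa$, the error $x(t)-x^*$ is $O(\exp(-t/\tau(\lambda_{M,min})))$ as $t\to\infty$. The implied constant may depend on everything, which strengthens the lower bound. In our construction it will depend on $m$ only, when the error is measured relative to $\|x^*\|_A$.

We call a profile *$m$-divisible* if there are points $1=\Lambda_0\ge\Lambda_1\ge\dots\ge\Lambda_m=1/\kappa$ such that, for $j=1,\dots,m$,

$$\frac1{\tau(\lambda)}\le\Lambda_j\,\tau(\Lambda_j)+\lambda\,\tau(\Lambda_{j-1})\qquad\text{for all }\lambda\in[\Lambda_j,\Lambda_{j-1}]. \tag{4}$$

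The two terms correspond to two kinds of damping. A constant damping above $\Lambda_j\tau(\Lambda_j)$ would overdamp the lower end of the interval. A damping proportional to $\lambda$ requires a memory, which must fade within the time $\tau(\Lambda_{j-1})$ allowed at the upper end.

Below, $X\lesssim Y$ means $X\le KY$ with a constant $K$ that depends only on $m$, and in Section III-B also on a parameter $\eta$. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

## III. TIME COMPLEXITY WITH AN UNKNOWN MINIMAL EIGENVALUE

### A. Time Complexity of a Chain of Coupled Arrays

To show that Eq. (4) is sufficient, let $\tau$ be $m$-divisible. For $j=0,\dots,m$, put

$$\gamma_j=\gamma(\Lambda_j),\qquad d_j=\Lambda_j/\gamma_j,\qquad w_j=\sqrt{\Lambda_j}\ \ (j<m),\qquad w_m=0.$$

We use four matrices with indices $0,\dots,m$:

- $D=\operatorname{diag}(d_j)$ and $V=\operatorname{diag}(w_j^2)$.
- $G$ has $G_{j,j+1}=-G_{j+1,j}=w_j$ and no other nonzero entries.
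- $B$ vanishes in row and column $0$. On the indices $1,\dots,m$ it is tridiagonal, with $1/2$ on the diagonal and $1/8$ beside it. This block has its spectrum in $[1/4,3/4]$.

The circuit has signals $q_0,\dots,q_m\in\mathbb R^N$. We set $v_j=q_j$ for $j\ge1$, $u_m=-b$, $u_j=0$ for $j<m$, and $x=q_m$. Every one of the $N$ rows has the same peripheral filter,

$$\ddot q+(D+G)\dot q+Vq+Br=0, \tag{5}$$

where $r_0=0$. For $\operatorname{Re}s>0$, the Hermitian part of $sI+D+G+V/s$ is at least $\operatorname{Re}s$. Hence $\|L(s)\|_2\le1/(|s|\operatorname{Re}s)$, and Eq. (2) holds.

The state $q_m=x^*$, $q_j=0$ for $j<m$, is an equilibrium. Along an eigenvector of $M$ with eigenvalue $\lambda\in[1/\kappa,1]$, the deviation $z\in\mathbb R^{m+1}$ from it obeys

$$\ddot z+(D+G)\dot z+Sz=0,\qquad S=V+\lambda B\succeq\frac\lambda4I. \tag{6}$$

Let $s$ be a pole of Eq. (6), so that

$$\big(s^2I+s(D+G)+S\big)p=0,\qquad\|p\|_2=1. \tag{7}$$

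Write $\sigma=-\operatorname{Re}s$ and $\gamma=\gamma(\lambda)$. We suppose that $\sigma\le\xi\gamma$, and derive a contradiction when $\xi>0$ is small enough in terms of $m$.

*1) The pole is almost imaginary.* Put $d=p^*Dp$, $\chi=p^*Sp$ and $ig=p^*Gp$. Then

$$\frac\lambda4\le\chi,\qquad\sum_jw_j^2|p_j|^2\le\chi\le\lambda+\sum_jw_j^2|p_j|^2,\qquad|g|\le2\sqrt\chi.$$

The real and imaginary parts of $s+d+ig+\chi/s=0$ give

$$\sigma\Big(1+\frac\chi{|s|^2}\Big)=d,\qquad\Big(1-\frac\chi{|s|^2}\Big)\operatorname{Im}s=-g. \tag{8}$$

The two monotonicity conditions in Eq. (3) imply

$$\gamma d_j\le\max(\lambda,\Lambda_j)\le\lambda+w_j^2, \tag{9}$$

so $\gamma d\le5\chi$. By Eq. (8), $\sigma>0$ and $\sigma^2\chi/|s|^2\le\sigma d\le5\xi\chi$. Thus $\sigma\le\sqrt{5\xi}\,|s|$, and $|\operatorname{Im}s|\ge|s|/2$ for small $\xi$. The second part of Eq. (8) then gives $\big||s|^2-\chi\big|\le4|s|\sqrt\chi$. Using the first part again, we obtain

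$$|s|^2\asymp\chi\gtrsim\lambda,\qquad\sum_jd_j|p_j|^2\lesssim\xi\gamma. \tag{10}$$

*2) The term $V$ stores little energy.* Let $\mu=\max_jw_j|p_j|$. We claim that

$$\mu\lesssim\sqrt\xi\,|s|. \tag{11}$$

Let $j<m$ attain the maximum, and let $K_0$ be a large constant. By Eq. (10), $\mu^2=\gamma_jd_j|p_j|^2\lesssim\xi\gamma\gamma_j$. This proves the claim if $\gamma\gamma_j\le K_0|s|^2$.

Otherwise $w_j\ge\gamma_j\gtrsim K_0|s|$, because $\gamma\le\sqrt\lambda\lesssim|s|$. Since $d_j|s|=w_j^2|s|/\gamma_j$, the diagonal entry in row $j$ of Eq. (7) has modulus at least $w_j^2/2$ for large $K_0$. The neighboring entries are $O(w_j|s|)$ and $O(w_{j-1}|s|)$. Hence

$$w_j\mu\lesssim w_j|s||p_{j+1}|+|s|\mu .$$

For large $K_0$ the last term can be absorbed, which leaves $\mu\lesssim|s||p_{j+1}|$.

For large $K_0$ we also have $\lambda\le\Lambda_j$ and $\lambda/\gamma_j\le\gamma/2$. If $\lambda\ge\Lambda_{j+1}$, Eq. (4) gives $\gamma\le d_{j+1}+\lambda/\gamma_j$, so $\gamma\le2d_{j+1}$. If $\lambda<\Lambda_{j+1}$, Eq. (3) gives $\gamma\le\gamma_{j+1}\le d_{j+1}$. In both cases Eq. (10) yields $|p_{j+1}|^2\lesssim\xi$, which proves Eq. (11).

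It follows that $|s|^2\lesssim\chi\lesssim\lambda+\xi|s|^2$. Thus $|s|^2\asymp\lambda$ for small $\xi$.

*3) The whole eigenvector is small.* Since $w_0=1$, Eq. (11) gives $|p_0|\lesssim\sqrt\xi$. Suppose that $|p_0|,\dots,|p_j|\lesssim\sqrt\xi$ for some $j<m$. In row $j$ of Eq. (7), the coefficient of $p_{j+1}$ satisfies

$$|\lambda B_{j,j+1}+w_js|\gtrsim|s|^2+w_j|s|.$$

Here we used $|\operatorname{Im}s|\ge|s|/2$, together with $B_{j,j+1}=1/8$ for $j\ge1$ and $w_0\gtrsim|s|$ for $j=0$.

Eqs. (9) and (10) give $d_j|p_j|\lesssim\sqrt{\xi\gamma d_j}\lesssim\sqrt\xi\,(|s|+w_j)$. With Eq. (11), this bounds every other term of row $j$ by a constant times $\sqrt\xi\,(|s|^2+w_j|s|)$. Hence $|p_{j+1}|\lesssim\sqrt\xi$. By induction $\|p\|_2\lesssim\sqrt\xi$, which is impossible for small $\xi$.

Therefore every pole has $\sigma>\xi\gamma$, with $\xi$ depending only on $m$.

*4) The transient.* The energy $\|\dot z\|^2+z^TSz$ does not increase along Eq. (6). In orthonormal coordinates for this energy, the system matrix $W$, of size $n_0=2m+2$, satisfies $W+W^*\preceq0$. Following an idea used for contractions in [9], bring $W$ to upper triangular form by a unitary transformation. If its diagonal entries have real parts $-\sigma_j$, the $2\times2$ minors of $W+W^*$ give $|W_{jl}|\le2\sqrt{\sigma_j\sigma_l}$ for $j<l$.

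Conjugation by $\operatorname{diag}((4n_0)^{-j})$ divides these entries by at least $4n_0$. The Hermitian part of the resulting matrix is at most $-\frac12\operatorname{diag}(\sigma_j)$. Thus

$$\|\exp(tW)\|_2\le(4n_0)^{n_0}\exp(-\xi\gamma t/2).$$

The initial energy is $\lambda z_m(0)^2/2$, and the energy at time $t$ is at least $\lambda z_m(t)^2/4$. Summing over an $A$-orthonormal basis of eigenvectors of $M$, and using that $\gamma$ is nondecreasing, proves the following result.

**Theorem 1.** *For every $m$ there is a constant $K$ with the following property. If a profile $\tau$ is $m$-divisible, then for every $N$, every $b$ and every nonnegative PD matrix with $\lambda_{M,min}\ge1/\kappa$, the $m$-array circuit of Eq. (5) satisfies*

$$\|x(t)-x^*\|_A\le K\exp\Big(-\frac t{K\tau(\lambda_{M,min})}\Big)\|x^*\|_A .$$

*Its computing time for relative precision $\epsilon\le1/2$ is $O(\tau(\lambda_{M,min})\log(1/\epsilon))$.*

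### B. Lower Bound for an Arbitrary Periphery

To show that Eq. (4) is also necessary, suppose that an $m$-array circuit attains a profile $\tau$, and fix $\eta>0$. We use the conformal maps familiar from gain-margin problems [8]. We also use a Newton-polygon argument, of the kind used in [10] to study how stability restricts the splitting of eigenvalues.

*1) The characteristic polynomial.* Let $e=(1,-1,0,\dots,0)^T/\sqrt2$ and

$$A_\lambda=I-(1-2\lambda)ee^T,\qquad1/\kappa\le\lambda\le1/2.$$

These matrices are nonnegative and PD, and all their row sums are $1$. Hence $M=A_\lambda/2$ and $\lambda_{M,min}=\lambda$. Let $T(s,\lambda)$ be the transfer function from an input along $e$ to the output $e^Tx$.

The loop determinant is

$$\Delta(s,\lambda)=\det\big(I-[\,I_m\otimes M,\ I/2\,]\,L(s)\big).$$

It has degree at most $m$ in $\lambda$, since $\lambda$ enters through a term of rank at most $m$. For complex $|\lambda|\le3/4$, the matrix in brackets has norm at most $\sqrt{13}/4<1$. By Eq. (2), $\Delta(1,\lambda)\ne0$ for these $\lambda$.

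By Cramer's rule, $\Delta T$ is a polynomial in $\lambda$ with coefficients rational in $s$. Write $T=Z(s,\lambda)/(P_0(s)P(s,\lambda))$ in lowest terms, where the polynomial $P$ has no nonconstant factor in $s$ alone. By Gauss's lemma, $P$ divides the product of $\Delta$ with a polynomial in $s$ that does not vanish at $s=1$. Thus $P$ has degree at most $m$ in $\lambda$, and

$$P(1,\lambda)\ne0\qquad\text{for }|\lambda|\le3/4. \tag{12}$$

For all but finitely many $\lambda$, the fraction remains in lowest terms as a function of $s$. The decay of the error then excludes zeros of its denominator in $\operatorname{Re}s>-\gamma(\lambda)$. The function $\gamma$ is continuous by Eq. (3), so Hurwitz's theorem and Eq. (12) extend this to the exceptional values:

$$P(s,\lambda)\ne0\qquad\text{for }\lambda\in[1/\kappa,1/2],\quad\operatorname{Re}s>-\gamma(\lambda). \tag{13}$$

Finally, convergence to $x^*$ means that $T(0,\lambda)=1/(2\lambda)$. Hence $2\lambda Z(0,\lambda)=P_0(0)P(0,\lambda)$ identically, with $P_0(0)\ne0$. This gives $P(0,0)=0$.

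*2) The partition and a cluster of small roots.* The polynomial $P(0,\cdot)$ has at most $m-1$ nonzero roots. Their moduli cut $[1/\kappa,1]$ into at most $m$ intervals. Fix one of them, $[\Lambda_-,\Lambda_+]$, and put

$$y_-=\Lambda_-/\gamma(\Lambda_-),\qquad y_+=\kappa^{-\eta}\gamma(\Lambda_+).$$

Our goal is

$$\gamma(\lambda)\lesssim y_-+\lambda/y_+\qquad\text{for }\lambda\in[\Lambda_-,\Lambda_+]. \tag{14}$$

If $\Lambda_+<16\Lambda_-$, this follows from $\gamma(\lambda)\le\sqrt\lambda\le4\sqrt{\Lambda_-}\le4y_-$. We therefore assume $\Lambda_+\ge16\Lambda_-$.

Let $\lambda_1(s),\dots,\lambda_m(s)$ be the roots of $P(s,\cdot)$, with missing roots placed at infinity. If the roots avoid a segment, and $\varphi$ is analytic on its complement in the Riemann sphere, then symmetric polynomials of the $\varphi(\lambda_j(s))$ are analytic in $s$.

Let $\Lambda$ be $4\Lambda_-$ or $\Lambda_+/4$, and let $\varphi$ map the complement of $[1,2]$ conformally onto the unit disk. By Eq. (13), the roots avoid $[\Lambda,2\Lambda]$ for $|s|<\gamma(\Lambda)$. On this disk, the monic polynomial with roots $\varphi(\lambda_j(s)/\Lambda)$ has analytic coefficients bounded by $2^m$. They differ from their values at $s=0$ by $O(|s|/\gamma(\Lambda))$.

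At $s=0$ no root lies in $\Lambda/4<|\lambda|<\Lambda$. The roots of monic polynomials with bounded coefficients depend uniformly continuously on the coefficients. Hence there is $c_0\in(0,1)$, depending only on $m$, such that no root lies on $|\lambda|=\Lambda/2$ for $|s|\le c_0\gamma(\Lambda)$. Put

$$h_-=c_0\gamma(4\Lambda_-)\le h_+=c_0\gamma(\Lambda_+/4),\qquad\text{so that }h_\pm\asymp\gamma(\Lambda_\pm).$$

Let $n\ge1$ be the number of roots of $P(0,\cdot)$ with $|\lambda|\le\Lambda_-$. For $|s|\le h_+$, exactly $n$ roots, say $\lambda_1(s),\dots,\lambda_n(s)$, lie in $|\lambda|<\Lambda_+/8$. For $|s|\le h_-$, they lie in $|\lambda|<2\Lambda_-$. Their symmetric polynomials are analytic for $|s|\le h_+$, so we may write

$$Q(s,\lambda)=\prod_{j=1}^n(\lambda-\lambda_j(s))=\lambda^n+\sum_{k=1}^n\sum_{l\ge0}c_{kl}\,s^l\lambda^{n-k}.$$

We measure the size of this cluster at frequency $y$ by

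$$R(y)=\sup_{k,l}\big(|c_{kl}|y^l\big)^{1/k},\qquad0<y\le h_+ .$$

Cauchy's estimates give

$$R(h_-)\le2n\Lambda_-,\qquad R(h_+)\le n/8. \tag{15}$$

Where $R>0$ and $y<h_+$, the function $\log R$ is convex, nondecreasing and piecewise linear in $\log y$. Its slopes are fractions $l/k$ with $k\le m$.

*3) The effect of the bandwidth.* The function

$$Y(\lambda)=\Big(\frac{\lambda-1/\kappa}{\lambda-1/2}\Big)^{1/2}$$

has positive real part outside $[1/\kappa,1/2]$. For $\beta>0$, Eq. (13) shows that

$$H(s)=\sum_{j=1}^m\operatorname{Re}\frac1{Y(\lambda_j(s))+\beta}$$

is positive and harmonic in $\operatorname{Re}s>0$. By Eq. (12), $|Y(\lambda_j(1))|^2\ge1/5$, so $H(1)\le\sqrt5\,m$. Harnack's inequality gives $H(y)\le\sqrt5\,m/y$ for $0<y\le1$.

For $y\le h_+$, choose $\beta=|Y(\lambda_1(y))|$. Then $H(y)\ge1/(4\beta)$, so $\beta\gtrsim y$. Since $|\lambda_1(y)|\le1/8$, this means $|\lambda_1(y)|+1/\kappa\gtrsim y^2$.

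At $s=y/2$, the coefficient of $\lambda^{n-k}$ in $Q$ has modulus at most $2R(y)^k$. Hence $|\lambda_1(y/2)|\le4R(y)$, and

$$R(y)+1/\kappa\gtrsim y^2\qquad\text{for }0<y\le h_+. \tag{16}$$

*4) The possible slopes.* Let $J$ be the interval of those $y\in[h_-,\kappa^{-\eta}h_+]$ for which $R(y)\ge2n\Lambda_-$. By convexity and Eq. (15), a slope $\alpha$ occurring in $J$ satisfies $\kappa^{\eta\alpha}\le R(h_+)/R(y)\le\kappa$. All these slopes therefore belong to a finite set that depends only on $m$ and $\eta$.

Suppose that the slope equals $\alpha>1$ throughout $[\delta y,y/\delta]\subset J$, where $\delta<1/m$. Define

$$f(z)=\frac{Q(yz,R(y))}{R(y)^n}=1+\sum_{k,l}\hat c_{kl}z^l,\qquad\hat c_{kl}=\frac{c_{kl}y^l}{R(y)^k}.$$

The definition of $R$ at the three points $\delta y$, $y$ and $y/\delta$ gives

$$|\hat c_{kl}|\le\delta^{|l-\alpha k|},\qquad\max_{k,l}|\hat c_{kl}|=1. \tag{17}$$

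Moreover, $1/\kappa\le R(y)\le\delta R(h_+)\le1/2$. By Eq. (13),

$$f(z)\ne0\qquad\text{for }|z|\le1/\delta,\quad\operatorname{Re}z>-\gamma(R(y))/y. \tag{18}$$

We claim that, if $\alpha\ne2$, then $\delta$ is bounded below by a positive number depending only on $m$ and $\alpha$. Otherwise take a sequence of such functions $f$, from any circuits and profiles, with $\delta\to0$ and $n$ fixed. By Eq. (17), a subsequence converges locally uniformly to a nonconstant polynomial $1+\sum_k\hat c_kz^{\alpha k}$, where $\hat c_k=0$ unless $\alpha k$ is an integer. By Eq. (18) and Hurwitz's theorem, the limit has no zero in $\operatorname{Re}z>0$.

On that half-plane the limit factors as $\prod_j(1+\nu_jz^\alpha)$, with the $\nu_j$ not all zero. The absence of zeros requires

$$|\arg\nu_j|\le\pi-\alpha\pi/2\qquad\text{for every nonzero }\nu_j.$$

For $\alpha>2$ this is impossible. For $1<\alpha<2$ it places all nonzero $\nu_j$ in the open right half-plane. Then $\hat c_1=\sum_j\nu_j\ne0$, although $\alpha$ is not an integer. This proves the claim.

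Consequently, the part of $J$ with slopes in $(1,2)$, and the part with slopes above $2$, each have a bounded ratio of endpoints.

From $h_-$ to the start of $J$, and along the pieces of $J$ with slope at most $1$, we have

$$R(y)\le2n\Lambda_-\,y/h_-\lesssim y_-y .$$

If $J$ is empty, this holds on all of $[h_-,\kappa^{-\eta}h_+]$. Passing through the slopes in $(1,2)$ changes only the constant. Since also $1/\kappa\lesssim y_-y$ for $y\ge h_-$, Eq. (16) shows that all these points satisfy $y\lesssim y_-$. In addition, $h_-\lesssim y_-$ by Eq. (3). Hence, for a large constant $K_1$,

$$[K_1y_-,\ y_+/K_1]\text{ is contained in a piece of }J\text{ with slope }2, \tag{19}$$

unless this interval is empty.

*5) A slowly decaying pole.* For $\lambda\in[\Lambda_-,\Lambda_+]$, put

$$y=\sqrt\lambda,\qquad\delta=K_1\max(y_-/y,\ y/y_+).$$

Eq. (14) is equivalent to $\gamma(\lambda)\lesssim\delta y$. Since $\gamma(\lambda)\le y$, we may assume that $\delta$ is below a small constant. By Eq. (19), Eqs. (17) and (18) then apply with $\alpha=2$.

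On $|z|\le3n+2$ we have $f=f_0+O(\delta)$, where

$$f_0(z)=1+\sum_{k=1}^n\hat c_{k,2k}\,z^{2k}.$$

Some $\hat c_{k,2k}$ has modulus $1$, so $f_0$ has a zero of modulus at most $2n$. The zeros $z_j$ of $f_0$ have at most $n$ distinct moduli. One of the radii $2n+1,\dots,3n+1$ is therefore at distance at least $1/2$ from all of them. On the circle of that radius, $|f_0(z)|=\prod_j|1-z/z_j|\gtrsim1$.

By Rouché's theorem, $f$ has zeros inside this circle. Their sum is

$$\frac1{2\pi i}\oint z\frac{f'}f\,dz=\frac1{2\pi i}\oint z\frac{f_0'}{f_0}\,dz+O(\delta)=O(\delta),$$

because $f_0$ is even. Some zero of $f$ thus has real part at least $-O(\delta)$, and Eq. (18) gives $\gamma(R(y))\lesssim\delta y$. Finally, $R(y)\gtrsim\lambda$ by Eq. (16), since $R(y)\ge1/\kappa$. Eq. (3) then gives $\gamma(\lambda)\lesssim\gamma(R(y))$, which proves Eq. (14).

Eq. (14) is Eq. (4) with an extra factor $O(\kappa^\eta)$ on the right. Multiplying $\tau$ by this factor removes it. If there are fewer than $m$ intervals, we repeat endpoints, since Eq. (4) holds on a single point by Eq. (3).

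**Theorem 2.** *For every $m$ and $\eta>0$ there is a constant $K\ge1$ with the following property. If an $m$-array circuit attains a profile $\tau$ on $[1/\kappa,1]$ for some size $N\ge2$, then the profile $K\kappa^\eta\tau$ is $m$-divisible.*

### C. Time Complexity for Model Profiles

Consider $\tau(\lambda)=\rho\lambda^{-a}$, with $1/2\le a<1$ and $\rho\ge1$. Eq. (4) reads

$$\lambda^a\le\rho^2\big(\Lambda_j^{1-a}+\lambda\Lambda_{j-1}^{-a}\big).$$

The ratio of $\lambda^a$ to the larger of the two terms in parentheses is maximal where they are equal, at $\lambda=\Lambda_j^{1-a}\Lambda_{j-1}^a$. This point lies in the interval. Hence the condition

$$\Lambda_{j-1}^{a^2}\le\rho^2\Lambda_j^{(1-a)^2} \tag{20}$$

is sufficient, and it is necessary with $2\rho^2$ in place of $\rho^2$. For $\ell_j=-\log\Lambda_j$, Eq. (20) says

$$\ell_j\le\Big(\frac a{1-a}\Big)^2\ell_{j-1}+\frac{2\log\rho}{(1-a)^2}.$$

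Starting from $\ell_0=0$, the value $\ell_m=\log\kappa$ can be reached exactly when $\rho\ge\kappa^\theta$, where

$$\theta(a,m)=\frac{(1-a)^2}{2\sum_{j=0}^{m-1}\big(\frac a{1-a}\big)^{2j}}. \tag{21}$$

Table I lists some values.

**TABLE I.** Optimal exponent $\theta$ for the time constant $\kappa^\theta\lambda^{-a}$.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $a=1/2$ | $1/8$ | $1/16$ | $1/24$ |
| $a=2/3$ | $1/18$ | $1/90$ | $1/378$ |
| $a=3/4$ | $1/32$ | $1/320$ | $1/2912$ |

These profiles exceed $1/\lambda$ on well-conditioned matrices. To exclude any such loss against [2], consider $\tau(\lambda)=\min(1/\lambda,\ \rho\lambda^{-1/2})$. On $[\rho^{-6},1]$, Eq. (4) holds because $\max(\lambda,\sqrt\lambda/\rho)\le\rho^{-2}+\lambda$. By Eq. (20), each further interval may have ratio $\rho^8$. Thus $\rho=\kappa^{1/(8m-2)}$ makes this profile $m$-divisible.

Conversely, suppose that $F\tau$ is $m$-divisible for some $F\ge1$. Enlarging a profile preserves Eq. (4), so the necessary form of Eq. (20) gives $\Lambda_{j-1}/\Lambda_j\le16(F\rho)^8$ for all $j$. For the first interval, take $\lambda=(2F^2\rho)^{-2}$. Either $\Lambda_1>\lambda$, or Eq. (4) gives $2F\lambda\le F\rho\sqrt{\Lambda_1}+F\lambda$. In both cases $\Lambda_1\ge\lambda^2/\rho^2$. Therefore

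$$\kappa\le(16F^8)^m\rho^{8m-2}.$$

Applying Theorems 1 and 2 to the two families, and letting $\eta\to0$, gives the main result.

**Theorem 3.** *Fix $m$, and consider $m$-array circuits on the range $[1/\kappa,1]$ as $\kappa\to\infty$, with $\rho\ge1$.*

*(i) For fixed $1/2\le a<1$, the profile $\rho\lambda^{-a}$ is attained with $\rho=O(\kappa^{\theta(a,m)})$. Every circuit attaining it has $\rho\ge\kappa^{\theta(a,m)-o(1)}$. In particular, the optimal exponent for $a=1/2$ is $1/(8m)$.*

*(ii) A constant multiple of $\min(1/\lambda,\ \rho\lambda^{-1/2})$ is attained with $\rho=\kappa^{1/(8m-2)}$. Attaining any fixed multiple of it requires $\rho\ge\kappa^{1/(8m-2)-o(1)}$.*

### D. Comparison with Other Solvers

For the profile $\rho\lambda^{-1/2}$, the circuit of [2] has $\rho=\kappa^{1/2}$. Heavy-ball dynamics [6] with a fixed damping $d$ have a time constant of order $\max(1/d,\ d/\lambda)$, so the best choice of $d$ gives $\rho\asymp\kappa^{1/4}$. Eq. (5) reaches $\kappa^{1/8}$ with the same single array, and a smaller exponent requires a second array.

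Lower bounds based on gain margins or continuous-time dynamics [8], [11] concern the worst rate over a known interval of eigenvalues. They do not ask a solver to run faster when the actual $\lambda$ is larger. The closest earlier result is that of Arjevani and Shamir [12]. They showed that iterative methods with a predetermined schedule and no information on $\lambda$ cannot have complexity $\tilde O(\lambda^{-a}\log(1/\epsilon))$ with $a<1$. Their model permits time-varying coefficients, which ours does not. The positivity of $\theta(a,m)$ is the counterpart of their statement for circuits. Theorems 1-3 also give the optimal exponent on a finite range and its dependence on the number of arrays.

Yarotsky [13] accelerates stationary iterations by means of an infinite memory, with power-law decay of the loss. Adaptive restart [14] avoids the need to know $\lambda$ by testing the iterates. Neither is a lumped linear time-invariant circuit.

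## IV. DISCUSSION

The lower bound holds for a periphery of arbitrarily high order. What limits the circuit is the degree of its characteristic polynomial in $\lambda$, which is at most the number of arrays. Each additional array supplies one more root of $P(0,\cdot)$, and hence one more interval in Eq. (4). The test matrices $A_\lambda$ all have the same row sums, so the bound also holds if the periphery is adjusted to the row sums. These matrices are easy to invert once $\lambda$ is known. The bound therefore measures the cost of not knowing $\lambda$.

For the profiles and partitions of Section III-C, all weights in rows $1,\dots,m$ of Eq. (5) are at most $1$ in modulus. These rows need $2m$ integrators per unknown. The signal $q_0$ enters only through the band-pass filter $s/(s^2+d_0s+1)$, whose gain is at most $1$. As in [2], the computing time has no direct dependence on $N$.

The analysis assumes ideal arrays and infinite DC gain, and it omits noise, mismatch and wire parasitics. The lower bound concerns the asymptotic decay rate, that is, the coefficient of $\log(1/\epsilon)$. It does not cover circuits designed for one fixed precision, or switched and nonlinear circuits. The constants depend on $m$ and have not been optimized, so we make no claim for $m$ growing with $\kappa$. Whether the factor $\kappa^{o(1)}$ between the two bounds is needed remains open.

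## V. CONCLUSION

We have studied how far the time constant $1/\lambda$ of the crosspoint solver can be improved when only $\lambda\ge1/\kappa$ is known. For lumped linear time-invariant circuits of bounded bandwidth with a fixed number $m$ of ideal arrays, Eq. (4) characterizes the attainable profiles up to a factor $\kappa^{o(1)}$. Every power $\lambda^{-a}$ with $1/2\le a<1$ requires a prefactor that is a positive power of $\kappa$, with the exponent given by Eq. (21). For square-root scaling the optimal prefactor is $\kappa^{1/(8m)+o(1)}$, and a chain of coupled arrays attains it.
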